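\documentclass{amsart}
\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\xc}{xc}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[0/1-Polytopes and Irrational Coefficients]{Compact Formulations of 0/1-Polytopes Can Require Irrational Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

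\begin{abstract}
We construct 0/1-polytopes that have extended formulations of polynomial size, but none of polynomial size with rational coefficients, whatever their encoding length. This disproves a conjecture of Rothvo\ss{} and answers a question of Oelze, Vandaele and Weltge. The result follows from a family of 0/1-polytopes of dimension $k^{O(1)}$ and extension complexity $2^{O(\log^2k)}$ whose rational formulations need $2^{\Omega(k)}$ inequalities. The upper bound comes from a general construction that turns linear algebra over a number field into a 0/1-polytope. The lower bound rests on a $2$-adic argument.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
An \emph{extended formulation} of a polytope $P\subseteq\R^n$ is a system of linear inequalities and equations in variables $(x,y)$ whose solution set projects onto $P$. Its \emph{size} is the number of inequalities, and the smallest possible size is the \emph{extension complexity} $\xc(P)$. For a field $F\subseteq\R$, we write $\xc_F(P)$ for the smallest size when all coefficients have to lie in $F$.

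Small formulations are of interest because they let us optimize over $P$ by solving a small linear program. This reasoning assumes that the program can be written down, whereas $\xc(P)$ permits arbitrary real coefficients. For the $0/1$-polytopes of combinatorial optimization, one would expect the distinction to be harmless.

Rothvo\ss{}~\cite{Rothvoss13} made this expectation precise. Let $\mathbf{CF}$ be the class of languages $\mathcal L\subseteq\{0,1\}^*$ for which $\conv(\mathcal L\cap\{0,1\}^n)$ has a formulation of size polynomial in $n$. Let $\mathbf{CF}^{\mathrm{enc}}$ be the subclass for which the coefficients can be chosen as integers of polynomial encoding length. He proved that a small formulation of a $0/1$-polytope can be rounded to a rational one with error $\varepsilon$ and encoding length polynomial in $n$, $\xc(P)$ and $\log(1/\varepsilon)$. He then conjectured that $\mathbf{CF}^{\mathrm{enc}}=\mathbf{CF}$ \cite[Theorem~6 and Conjecture~8]{Rothvoss13}. Oelze, Vandaele and Weltge~\cite{OVW14} raised the question whether $\xc_\Q(P)=\xc(P)$ holds for every $0/1$-polytope, and their computations confirm this up to dimension $4$.

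By Yannakakis' theorem~\cite{Yannakakis91}, these questions are related to the problem of Cohen and Rothblum~\cite{CR93} whether the nonnegative rank of a rational matrix is the same over $\Q$ and over $\R$. Chistikov et al.~\cite{CKMSW17} and Shitov~\cite{Shitov17} showed that it is not, and Shitov~\cite{Shitov16} proved a universality theorem for such factorizations. These results concern factorizations of minimum size, and their matrices do not come from $0/1$-polytopes. They leave open whether a polynomial increase in size always removes the irrational numbers.

We show that it does not. For every large $k$, we construct a $0/1$-polytope $P_k$ of dimension $k^{O(1)}$ with
\[
  \xc(P_k)\le 2^{O(\log^2k)}\qquad\text{and}\qquad \xc_\Q(P_k)\ge 2^{k/6}-1.
\]
The lower bound makes no assumption on encoding lengths, and it remains exponential over all real number fields of degree $2^{o(k)}$. By padding, we obtain $\mathbf{CF}^{\mathrm{enc}}\ne\mathbf{CF}$.

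A matrix with very different nonnegative ranks over $\Q$ and $\R$ does not suffice for this purpose. It only compares some inequalities with some points, and the convex hull of these points usually has further facets that no small formulation can express. We therefore add many new $0/1$-points. They are arranged in levels, in such a way that the unwanted points of a relaxation of one level lie in the convex hull of that level, the higher levels and a few simple polytopes.

Section~\ref{sec:upper} presents this construction. In Section~\ref{sec:lower}, we define a matrix and bound its nonnegative rank over number fields from below. The two sections can be read independently, and Section~\ref{sec:results} combines them.

\subsection{Notation}
We write $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ is the Euclidean norm. Unit vectors are denoted by $\unit_i$ and characteristic vectors by $\one_B$. The space $\C^B$ consists of the vectors in $\C^r$ with support in $B$. We set $(x)_j=x(x-1)\cdots(x-j+1)$, and $[\![\mathcal E]\!]\in\{0,1\}$ is the truth value of $\mathcal E$. All constants hidden in asymptotic notation are absolute.

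Throughout, $\theta=2^{1/p}$ for a positive integer $p$. The \emph{height} of $\sum_{j<p}x_j\theta^j\in\Z[\theta]$ is $\sum_{j<p}|x_j|\theta^j$. It is subadditive and submultiplicative, and it bounds the absolute values of all coefficients and of all complex conjugates.

\section{Geometric Upper Bounds}
\label{sec:upper}

\noindent
In this section, we construct $0/1$-polytopes from the following data.

\begin{definition}
A \emph{$\theta$-decomposition of order $r\ge2$} consists of finitely many \emph{rows} $(\xi,u)$ and \emph{columns} $(\tau,v)$ in $\Z^r\times\Z[\theta]^r$, with entries of height at most $2^r$ and $v\neq0$, such that $\langle\xi,\tau\rangle=\langle u,v\rangle$ for every row and every column. For $M\in\Q$, its \emph{matrix with penalty $M$} has the entries
\[
  M\cdot|\supp(u)\cap\supp(v)|+\langle\xi,\tau\rangle .
\]
\end{definition}

\noindent
We say that a polytope $P$ \emph{realizes} a matrix if the matrix lists the slacks of some rational inequalities valid for $P$ at some rational points of $P$.

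\begin{theorem}
\label{thm:upper}
For every $\theta$-decomposition of order $r$, there is a $0/1$-polytope $P\subseteq\R^n$ with $n\le r^{O(1)}$ and $\xc(P)\le2^{O(\log^2r)}$ that realizes its matrix for some penalty $M$.
\end{theorem}

\noindent
Note that the bounds do not depend on the degree $p$ of $\theta$. We fix a $\theta$-decomposition and call a positive number \emph{moderate} if it is at most $2^{r^{O(1)}}$.

\subsection{Rational Subspaces}
Linear programs can simulate span programs~\cite{OP19}. We need a version of this simulation in which all subspaces are rational and all constants are moderate. Both are achieved by using several conjugates of $\theta$ at once.

\begin{lemma}
\label{lem:subspaces}
There are subspaces $Y_B\subseteq\R^r$, increasing with $B\subseteq[r]$, a moderate number $\Gamma$, and cones $K_1,\dots,K_{3r}\subseteq\R^r_+\times\R^r$ with formulations of size $r^{O(1)}$ such that:
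\begin{itemize}
\item[a)] $\tau\in Y_{\supp(v)}$ for every column, and $\xi\perp Y_B$ for every row with $\supp(u)\cap B=\emptyset$.
\item[b)] The orthogonal projector $\Pi_B$ onto $Y_B$ is rational, and a Boolean circuit of size $r^{O(1)}$ computes it from $\one_B$.
\item[c)] For every $B$ there is an $h$ with $(\one_B,t)\in K_h$ for all $t\in Y_B$ with $\|t\|\le1$.
\item[d)] If $(d,t)\in K_h$, then $\|t-\Pi_Bt\|\le\Gamma\max_{i\notin B}d_i$ for all $B$, where $\max\emptyset=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $2r$ rows $(\xi,u)$, possibly with repetitions, that span all rows over $\Q(\theta)$, and collect them in a matrix $(C\;\,U)$. Let $\sigma$ range over the $p$ embeddings of $\Q(\theta)$ into $\C$, and define
\[
  Y_B:=\{t\in\R^r: Ct\in\sigma(U)\,\C^B\text{ for all }\sigma\}.
\]
Applying $\sigma$ to $C\tau=Uv$ gives the first part of a). The second part holds because $Ct=Um$ implies $\xi^{\mathsf T}t=u^{\mathsf T}m$ for every row.

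Fix $B$, and choose a largest nonsingular submatrix of $U$ with columns in $B$. Let $\Delta$ be its determinant, with $\Delta=1$ if it is empty. Let $Z$ be its adjugate, padded with zeros to an $r\times2r$ matrix. Then $L:=\Delta I-UZ$ annihilates the columns of $U$ in $B$. Thus $Ct\in\sigma(U)\C^B$ holds if and only if $\sigma(LC)t=0$, and in this case
\begin{equation}
\label{eq:cramer}
  Ct=\sigma(U)m\quad\text{for}\quad m=\sigma(Z)Ct/\sigma(\Delta)\in\C^B .
\end{equation}
All heights occurring here are moderate. Write $LC=\sum_{j<p}\theta^jL_j$ with integer matrices $L_j$. Inverting a Vandermonde matrix shows that the matrices $\sigma(LC)$ together have the same row space $V\subseteq\C^r$ as the $L_j$. Hence $Y_B=\bigcap_j\ker L_j$, and $\Pi_B$ is rational with a moderate common denominator.

\emph{Random conjugates.}
Let $w:=4r^2(r+4)$. For a moderate $\Gamma_0$, call a tuple $(\sigma_1,\dots,\sigma_w)$ \emph{sound} if
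\[
  \|t-\Pi_Bt\|\le\Gamma_0\max_l\|Ct-\sigma_l(U)m_l\|
\]
for all $B$, all $t\in\R^r$ and all $m_1,\dots,m_w\in\C^B$. Call it \emph{complete for $B$} if for all $t\in Y_B$ and all $l$ there is an $m_l\in\C^B$ with $Ct=\sigma_l(U)m_l$ and $\|m_l\|\le\Gamma_0\|t\|$. We claim that, for a suitable $\Gamma_0$, a uniformly random tuple has each of the two properties with probability at least $15/16$.

The Galois group of the splitting field of $X^p-2$ acts transitively on the embeddings. Suppose that $\chi$ assigns an algebraic integer with $|\chi|\le H$ to each tuple, where $H\ge2$, and commutes with this action. A nonzero algebraic integer has a norm of absolute value at least one. Hence $\log|\chi|$ has nonnegative mean on every orbit where $\chi\ne0$, and Markov's inequality for $\log(H/|\chi|)$ gives
\begin{equation}
\label{eq:norm}
  \Pr\big[\,0<|\chi|<H^{-c}\,\big]\le1/c .
\end{equation}
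Taking $\chi=\sigma_l(\Delta)$ and $c=16w$, we obtain the claim on completeness from~\eqref{eq:cramer}.

For soundness, fix $B$. There are $r$ embeddings for which the rows of the matrices $\sigma(LC)$ span $V$, and the same holds for every Galois translate of these embeddings. By averaging, for every proper subspace of $V$, a random $\sigma(LC)$ has a row outside it with probability at least $1/r$. The expected number of draws needed to span $V$ is therefore at most $r^2$. So the matrix $\mathcal N$ obtained by stacking $4r^2$ random matrices $\sigma_l(LC)$ has row space $V$ with probability at least $3/4$.

Apply~\eqref{eq:norm} with $c=4$ to the lexicographically first nonzero minor of $\mathcal N$ of order $\dim V$, taken to be zero if there is none. With probability at least $1/2$, this minor is nonzero and its inverse has moderate absolute value. The product of the nonzero singular values of $\mathcal N$ is at least the absolute value of the minor, and each of them is moderate. Consequently, $\|t-\Pi_Bt\|$ is at most a moderate multiple of $\|\mathcal Nt\|$. Since $\sigma_l(LC)t=\sigma_l(L)(Ct-\sigma_l(U)m_l)$, this is the required inequality for $B$. A tuple contains $r+4$ independent trials, and a union bound over all $B$ proves the claim.

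A random sound tuple is thus complete for a given $B$ with probability at least $7/8$. By Hoeffding's inequality and $e^{-6r(3/8)^2}<2^{-r}$, there are $3r$ sound tuples such that, for every $B$, more than half of them are complete for $B$. Using the $h$th tuple, let $K_h$ be the set of all $(d,t)$ for which there are $m_1,\dots,m_w\in\C^r$ with
\[
  Ct=\sigma_l(U)m_l,\qquad |\mathrm{Re}\,m_{l,i}|,\ |\mathrm{Im}\,m_{l,i}|\le\Gamma_0d_i\qquad(l\in[w],\ i\in[r]).
\]
Completeness gives c). Deleting the entries of the $m_l$ outside $B$ and using soundness gives d).

\emph{Computing $\Pi_B$.}
Consider a sound tuple that is complete for $B$, and let $U_l$ consist of the columns of $\sigma_l(U)$ in $B$. For $\eta>0$, the matrix $Q:=\mathrm{Re}\sum_l\eta\,C^{\mathsf T}(\eta I+U_lU_l^*)^{-1}C$ satisfies
\[
  t^{\mathsf T}Qt=\sum\nolimits_l\min_m\big(\|Ct-U_lm\|^2+\eta\|m\|^2\big).
\]
This is at least $\Gamma_0^{-2}\|t-\Pi_Bt\|^2$ everywhere and at most $w\eta\Gamma_0^2\|t\|^2$ on $Y_B$. So, for small $\eta$, exactly $\dim Y_B$ eigenvalues of $Q$ are at most $w\eta\Gamma_0^2$, and the others are at least $\Gamma_0^{-2}$. Every unit vector in the span of the eigenvectors of the first kind is within distance $\Gamma_0^2\sqrt{w\eta}$ of $Y_B$. It follows that
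\[
  \|(I+\eta^{-1/2}Q)^{-1}-\Pi_B\|\le2w\Gamma_0^2\sqrt\eta .
\]
For a suitable moderate power $1/\eta$ of $4$, continued fractions now recover $\Pi_B$ in polynomial time~\cite[Chapter~6]{Schrijver86}. The Hermitian matrices inverted here have all eigenvalues at least $\eta$, whatever the $U_l$ are. Hence it suffices to know the $\sigma_l(U)$ to $r^{O(1)}$ bits. We hardwire these approximations for all $3r$ tuples and output the majority of the results.
\end{proof}

\subsection{Robust Circuits}
The usual gate-by-gate relaxation of a circuit is exact on $0/1$-inputs, but it can amplify an error in the input exponentially. The next lemma avoids this. Its proof adapts the use of low-degree extensions in the no-signaling proofs of Kalai, Raz and Rothblum~\cite{KRR14}.

\begin{lemma}
\label{lem:circuit}
Let $f\colon\{0,1\}^r\to\{0,1\}^q$ be computed by a circuit with $T\ge2$ nodes. There is a polytope $R\subseteq[0,1]^r\times[0,1]^q$ with $\xc(R)\le2^{O(\log^2T)}$ that contains the graph of $f$ and satisfies
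\[
  \|\delta-f(z)\|_\infty\le2\|d-z\|_1\qquad\text{for all }(d,\delta)\in R,\ z\in\{0,1\}^r .
\]
\end{lemma}

\noindent
The proof is given in Appendix~\ref{app:circuit}.

\subsection{Unions of 0/1-Polytopes}
We now define $P$. Choose an even integer $D\le r^{O(1)}$ such that, with $N:=r^2D$, the number $2^{D/2}$ exceeds $4r^2(\Gamma+40Nr^4)$, all numbers $2\|\tau\|$, and all numbers $r\Delta_B$. Here $\Delta_B$ is the least common denominator of $\Pi_B$.

For $|B|=j\ge1$, let $g_{B,1},\dots,g_{B,2r}$ be the vectors $\pm2^{(j-1/2)D}r\Delta_B\Pi_B\unit_l$, $l\in[r]$. They are integer vectors in $Y_B$ of norm less than $2^{jD}$, and
\begin{equation}
\label{eq:ball}
  \{t\in Y_B:\|t\|\le2^{(j-1/2)D}\}\subseteq\conv\{g_{B,1},\dots,g_{B,2r}\}.
\end{equation}
We store them in binary. Let $\mathcal D:=[r]\times\{0,\dots,rD-1\}$ be the set of the $N$ \emph{digits}, and define $\val\colon\R^{\mathcal D}\to\R^r$ by $\val(\delta)_l:=\sum_e2^e\delta_{l,e}$. Let $\delta_{B,q}\in\{0,\pm1\}^{\mathcal D}$ list the binary digits of the entries of $g_{B,q}$, each with the sign of its entry. Then $\val(\delta_{B,q})=g_{B,q}$, and the digits with $e\ge jD$ vanish.

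Set $W:=1000N^2r^4$ and $W_j:=W-j^2$. The $n:=2rNW$ coordinates of $P$ form $r$ \emph{blocks}. For every digit $c$, each block has $W$ \emph{positive} and $W$ \emph{negative} coordinates. We denote their respective sums in block $i$ by $x^+_{i,c}$ and $x^-_{i,c}$, and we set
\[
  \nu_{i,c}(x):=x^+_{i,c}-x^-_{i,c},\qquad \nu_c(x):=\sum\nolimits_i\nu_{i,c}(x).
\]
For $j\in[r]$ and $d\in[0,1]^r$, consider the constraints
\begin{equation}
\label{eq:level}
\begin{gathered}
  0\le x\le d_i\ \text{ on block }i,\qquad x^\pm_{i,c}\ge W_jd_i,\\
  \sum\nolimits_i\max\{\nu_{i,c}(x),0\}\le j,\qquad\sum\nolimits_i\max\{-\nu_{i,c}(x),0\}\le j
\end{gathered}
\end{equation}
for all $i$ and $c$. Let $Q_B$ be the polytope they define for $d=\one_B$ and $j=|B|$.

The polytope $Q_B$ has $0/1$-vertices, also after integer bounds on the $\nu_c$ have been added. Indeed, for each $c$ the constraints describe the projection of a set of circulations. For $i\in B$, take a path $o\to i^+\rightrightarrows i\rightrightarrows i^-\to o$. Each double arrow stands for $W$ arcs of capacity one that carry the coordinates, and the outer arcs have bounds $[W_j,W]$. Add uncapacitated arcs $i\to o^+$ and $o^-\to i$, arcs $o^+\to o'$ and $o'\to o^-$ of capacity $j$, and an arc $o'\to o$ of free sign, which carries $\nu_c$.

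Let $\mathcal G$ consist of $0$ and the \emph{carry vectors} $\pm5N(2\unit_{l,e}-\unit_{l,e+1})\in\Z^{\mathcal D}$, all of which lie in the kernel of $\val$. The sets
\[
  P_{B,q}:=\{x\in Q_B:\nu(x)=\delta_{B,q}\},\qquad Z_\gamma:=\{x\in[0,1]^n:\nu(x)=\gamma\}
\]
for $B\ne\emptyset$, $q\in[2r]$ and $\gamma\in\mathcal G$ are nonempty $0/1$-polytopes. We define $P$ as the convex hull of their union.

There are exponentially many $P_{B,q}$, so we replace them by few relaxations. Apply Lemma~\ref{lem:circuit} to the map that sends $\one_B$ to the positive and negative parts of $\delta_{B,q}$, and $0$ to $0$. It has a circuit of size $r^{O(1)}$ by Lemma~\ref{lem:subspaces}~b). Subtracting the two parts, we obtain a polytope $R_q\subseteq[0,1]^r\times[-1,1]^{\mathcal D}$ that contains all $(\one_B,\delta_{B,q})$ and on which
\begin{equation}
\label{eq:robust}
  \|\delta-\delta_{B,q}\|_\infty\le4\|d-\one_B\|_1\qquad\text{for all }B\ne\emptyset .
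\end{equation}
Let $R_{j,q,h}$ be the set of all $x$ with $\nu_{l,e}(x)=0$ for $e\ge jD$ for which some $d$ satisfies~\eqref{eq:level} and
\[
  \sum\nolimits_id_i=j,\qquad(d,\nu(x))\in R_q,\qquad\big(2^{jD}d,\val(\nu(x))\big)\in K_h .
\]
By Lemma~\ref{lem:subspaces}~c), each $P_{B,q}$ is contained in some $R_{|B|,q,h}$. The main point is that these relaxations add nothing to $P$.

\begin{proposition}
\label{prop:contained}
Every $R_{j,q,h}$ is contained in $P$.
\end{proposition}

\begin{proof}
Let $x\in R_{j,q,h}$ with its vector $d$. We relabel the blocks such that $d_1\ge\dots\ge d_r$, and we set $B:=[j]$, $d_{r+1}:=0$ and $\eta:=d_{j+1}$. If $\eta=0$, then $d=\one_B$, and $x\in P_{B,q}$ by~\eqref{eq:robust}. So let $\eta>0$. From $\sum_id_i=j$ we get
\begin{equation}
\label{eq:d}
  \|d-\one_B\|_1\le2r\eta,\qquad d_j\ge\max\{1/r,\,1-r\eta\},\qquad\eta\le1-1/r .
\end{equation}
Below, $s$ ranges over the indices $s>j$ with $d_s>0$. Define
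\[
  \kappa:=\min\{1,20Nr^3\eta\},\qquad\alpha_s:=\frac{d_s}{4r^2},\qquad\kappa':=\kappa-\sum\nolimits_s\alpha_s .
\]
Note that $\sum_s\alpha_s\le\eta/(4r)\le\kappa/2$. We will find $x^0,x^s,y\in P$ with
\begin{equation}
\label{eq:combination}
  x=(1-\kappa)x^0+\sum\nolimits_s\alpha_sx^s+\kappa'y .
\end{equation}
For any vector $z$ we abbreviate $\hat z:=(z,\one-z)$.

On every block $i$ with $d_i>0$, choose a vector $b$ with
\[
  x\le b\le x/d_i,\qquad b^\pm_{i,c}\ge W_j,\qquad\nu_{i,c}(b)=\nu_{i,c}(x)\quad\text{for all }c .
\]
To obtain it, divide the side with the smaller sum by $d_i$, and increase the sum of the other side by the same amount. Then $b\le1$ and $d_i\hat b\le\hat x$ on block $i$.

\emph{The point $x^0$.}
If $\kappa=1$, take any $x^0\in P_{B,q}$. Otherwise, let $b^0\in Q_B$ agree with $b$ on the blocks in $B$ and vanish elsewhere. Since $|\nu_{i,c}(x)|\le(W-W_j)d_i\le r^2d_i$, we obtain from~\eqref{eq:robust} and~\eqref{eq:d} that
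\[
  \|\nu(b^0)-\delta_{B,q}\|_1\le N(8r+r^3)\eta\le9Nr^3\eta .
\]
Write $b^0$ as a convex combination of $0/1$-points of $Q_B$ at which every $\nu_c$ equals $\lfloor\nu_c(b^0)\rfloor$ or $\lceil\nu_c(b^0)\rceil$. The points with $\nu\ne\delta_{B,q}$ have total weight at most $9Nr^3\eta$. The average $x^0$ of the other points lies in $P_{B,q}$ and satisfies $(1-9Nr^3\eta)\hat x^0\le\hat b^0$. With~\eqref{eq:d}, this yields
\begin{equation}
\label{eq:main}
  (1-\kappa/2)\,\hat x^0\le\hat x\qquad\text{on the blocks in }B .
\end{equation}

\emph{The points $x^s$.}
Every $P_{[s],q'}$ contains a point that is at most $b$ on block $j+1$ and equals $b$ on the other blocks in $[s]$. To see this, fix $c$. The other blocks prescribe the value $\iota$ of $\nu_{j+1,c}$, and $|\iota|\le j+1$ by~\eqref{eq:level}. We scale the two sides of $b$ in block $j+1$ down to the sums $W_j$ and $W_j-|\iota|\ge W_s$. This affects only one of the two sums in the second line of~\eqref{eq:level}. The other sum is at most $j$, and the two differ by at most one, so both are at most $j+1\le s$.

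By~\eqref{eq:robust}, \eqref{eq:d} and $\|\nu(x)\|_\infty\le1$, we have
\begin{equation}
\label{eq:digits}
  \|\nu(x)-(1-\kappa)\delta_{B,q}\|_\infty\le2\kappa .
\end{equation}
Only digits with $e<jD$ occur here. Hence $t:=\val(\nu(x))-(1-\kappa)g_{B,q}$ has norm at most $2r\kappa2^{jD}\le40Nr^4\eta2^{jD}$. As $g_{B,q}\in Y_B$, Lemma~\ref{lem:subspaces}~d) gives $\|t-\Pi_{[i]}t\|\le\Gamma2^{jD}d_{i+1}$ for all $i\ge j$. Set $t_{j+1}:=\Pi_{[j+1]}t$, and $t_s:=(\Pi_{[s]}-\Pi_{[s-1]})t$ for $s>j+1$. Then $t=\sum_st_s$ with $t_s\in Y_{[s]}$ and
\[
  \|t_s\|\le(\Gamma+40Nr^4)\,2^{jD}d_s\le\alpha_s2^{(s-1/2)D}.
\]
By~\eqref{eq:ball}, some convex combination $x^s$ of the points found above satisfies $\val(\nu(x^s))=t_s/\alpha_s$. It lies in $P$, equals $b$ on the blocks in $B$, and is at most $x/d_s$ everywhere.

\emph{The point $y$.}
We define $y$ by~\eqref{eq:combination} and first show that $y\in[0,1]^n$. On the blocks in $B$, we have $\sum_s\alpha_s\hat x^s\le(\eta/4)\hat x$ by~\eqref{eq:d}. Moreover, $(1-\kappa)\hat x^0\le(1-\kappa/2)\hat x$, either trivially or by~\eqref{eq:main}. Since $\eta/4\le\kappa/2$, we get $\hat y\ge0$ there. On the other blocks, $x^0=0$ and $\sum_s\alpha_sx^s\le x/2$, so
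\begin{equation}
\label{eq:y}
  \frac{x}{2\kappa}\le y\le\frac{\eta}{\kappa'}\le1-\frac1{2r}.
\end{equation}
The last inequality follows from $\kappa'\ge10\eta$ if $\kappa<1$, and from $\kappa'\ge1-1/(4r)$ and~\eqref{eq:d} if $\kappa=1$.

By construction, $\val(\nu(y))=0$, and~\eqref{eq:digits} gives $\|\nu(y)\|_\infty\le(2\kappa+\kappa/2)/\kappa'\le5$. Thus $\nu(y)$ is the linear combination of the vectors $2\unit_{l,e}-\unit_{l,e+1}$ with the coefficients $2^{-e-1}\sum_{e'\le e}2^{e'}\nu_{l,e'}(y)\in[-5,5]$. We can therefore write $\nu(y)$ as a convex combination $\sum_{\gamma\in\mathcal G}\beta_\gamma\gamma$.

For a digit $c$, let $\rho_c$ be the sum of $y_a(1-y_a)$ over the $2W$ coordinates $a$ of $c$ in block $j+1$. By~\eqref{eq:level} and~\eqref{eq:y},
\[
  \rho_c\ge\frac{2W_j\eta}{2\kappa}\cdot\frac1{2r}\ge\frac{W_j}{40Nr^4}\ge10N+5\ge|\gamma_c-\nu_c(y)|\qquad\text{for all }\gamma\in\mathcal G .
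\]
Define $y^\gamma$ by adding $(\gamma_c-\nu_c(y))\,y_a(1-y_a)/\rho_c$ to each of these coordinates that is positive and subtracting it from each that is negative, for every $c$. Then $y^\gamma\in Z_\gamma$ and $y=\sum_\gamma\beta_\gamma y^\gamma\in P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:contained}, $P$ is the convex hull of the $r^{O(1)}$ polytopes $Z_\gamma$ and $R_{j,q,h}$, each of extension complexity $2^{O(\log^2r)}$. Balas' bound $\xc(\conv\bigcup_iP_i)\le\sum_i(\xc(P_i)+1)$ gives the claim on $\xc(P)$; see~\cite{Balas79,OVW14}.

For a row $(\xi,u)$, consider the inequality
\[
  \frac M{NW}\sum_{i\in\supp(u)}\sum_c(x^+_{i,c}+x^-_{i,c})+\langle\xi,\val(\nu(x))\rangle\ge0 .
\]
The second term vanishes on every $Z_\gamma$. By Lemma~\ref{lem:subspaces}~a), it also vanishes on $P_{B,q}$ unless $B$ meets $\supp(u)$, and in that case the double sum is at least one. So all these inequalities are valid for $P$ if $M$ is a large integer.

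For a column $(\tau,v)$, let $B:=\supp(v)$. By~\eqref{eq:ball}, there is a rational point $x'\in\conv\bigcup_qP_{B,q}$ with $\val(\nu(x'))=2\tau$. Define $x''\in Z_0$ to be zero outside the blocks in $B$ and, on each block in $B$, constantly one minus the mean of $x'$ on that block. The point $(x'+x'')/2\in P$ has sum $NW$ on each block in $B$ and vanishes elsewhere. Its slack is $M|\supp(u)\cap B|+\langle\xi,\tau\rangle$.
\end{proof}

\section{Arithmetic Lower Bounds}
\label{sec:lower}

\noindent
In this section, we first give linear equations for matrices that have a real solution of rank one, but no rational solution of small rank. We then define a matrix whose nonnegative factorizations yield solutions of these equations. From now on, $k$ is sufficiently large, $p:=2^k$, and $F$ is a real number field.

\subsection{Conditional Equations}
Let $\Omega:=\{0,\dots,p-1\}^k$. For $(a,b)\in\Omega\times\Omega$ we write $w_i:=a_i+b_i$. Consider the following equations in the unknowns $g_1,\dots,g_k$, each of which is \emph{active} only at certain pairs $(a,b)$:
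\begin{align}
  g_i&=1&&\text{if }w_i=w_1&&(i\in[k]),\label{eq:one}\\
  g_i-2^\epsilon g_j&=0&&\text{if }w_i=w_j+\epsilon p&&(i\ne j,\ \epsilon\in\{0,1\}).\label{eq:two}
\end{align}
Let $E$ be the list of these equations together with their negatives. We write $e\in E$ as $\langle A_e,g\rangle=c_e$ and denote its negative, which is active at the same pairs, by $\bar e$. Matrices $G_1,\dots,G_k$ with rows and columns in $\Omega$ form a \emph{solution} if their entries at each $(a,b)$ satisfy the equations active there. The rank-one matrices $G_i(a,b)=\theta^{w_i-w_1}$ are a solution.

\begin{lemma}
\label{lem:adic}
Let $X,Y\subseteq\Omega$ have $p^k/2$ elements each. In every solution $G_1,\dots,G_k\in F^{X\times Y}$, some matrix has rank at least $2^{k/2}/(8k[F:\Q])$.
\end{lemma}

\begin{proof}
Applying a $\Q$-linear map $F\to\Q$ with $1\mapsto1$ to all entries preserves the equations and multiplies ranks by at most $[F:\Q]$. So let $F=\Q$, and suppose that all ranks are at most $s$, where $s^2<p/(64k^2)$.

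As $X^p-2$ is an Eisenstein polynomial, the $2$-adic valuation extends to a valuation $\ord$ of $\Q(\theta)$ with $\ord(\theta)=1$ and $\ord(\Q\setminus\{0\})=p\Z$. The matrices $H_i:=\theta^{-w_i}G_i$ have rank at most $s$. Their nonzero entries satisfy $\ord(H_i)\equiv-w_i$, and $H_i=H_j$ holds wherever $w_i\equiv w_j$. Here and below, congruences are modulo $p$.

Assign the cost $\min_i\ord(H_i(a,b))$ to $(a,b)$. It is finite because $G_1=1$. By duality for the assignment problem, there are integers $\lambda(a),\mu(b)$ whose sums are at most the costs, with equality on some perfect matching of $X$ and $Y$. Let $\bar H_i$ be the reduction of $\theta^{-\lambda(a)-\mu(b)}H_i(a,b)$ to the residue field. These matrices have rank at most $s$, and at each pair of the matching one of them is nonzero.

If $\bar H_i(a,b)\ne0$, then $\lambda(a)+a_i\equiv-\mu(b)-b_i$. Rows with different residues $\lambda(a)+a_i$ thus have disjoint supports, so at most $s$ residues occur among the nonzero rows of $\bar H_i$. If row $a$ is nonzero in both $\bar H_i$ and $\bar H_j$, then $a_i-a_j$ is therefore confined to $s^2$ residues. Over all $i\ne j$, this concerns at most $k^2s^2p^{k-1}\le p^k/4$ rows. Hence there are an index $i$ and a set $X'$ of at least $p^k/(4k)$ rows that are nonzero only in $\bar H_i$.

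Let $H$ agree with $\bar H_i$ on $X'\times Y$ and vanish elsewhere on $\Omega\times\Omega$. It has rank at most $s$, it is nonzero on a matching of size $|X'|$, and
\begin{equation}
\label{eq:vanish}
  H(a,b)=0\quad\text{whenever }w_j\equiv w_i\text{ for some }j\ne i .
\end{equation}
Join two pairs of this matching by an edge if one of their two cross entries is nonzero. Stable sets give diagonal submatrices, so they have size at most $s$. By Tur\'an's theorem, $H$ has at least $|X'|^2/(2s)$ nonzero entries. This is a fraction of at least $1/(32k^2s)$ of all entries.

On the other hand, for $J\subseteq[k]\setminus\{i\}$ define $(a^J,b^J)$ by replacing $(a_j,b_j)$ with $(w_i-b_j,\,w_i-a_j)$ modulo $p$ for all $j\in J$. This is an involution of $\Omega\times\Omega$. By~\eqref{eq:vanish}, $H(a^J,b^{J'})=0$ for $J\ne J'$. As for fooling sets, it follows that $H(a^J,b^J)\ne0$ for at most $s$ sets $J$. Averaging over $(a,b)$, the fraction of nonzero entries is at most $s/2^{k-1}$. Together this gives $s^2\ge2^k/(64k^2)$, a contradiction.
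\end{proof}

\subsection{Local Tests}
We now encode the vectors $A_e$ in Boolean variables. Let $L:=15k^2$. For each $e\in E$, introduce $L$ variables called \emph{switches}, and let $\pi_e$ be their sum.

Each $i\in[k]$ has left and right \emph{ports}, and each port $q$ has a label $\lab(q)$. Every switch of $e$ labels $|A_{e,i}|$ ports of $i$, on the left if $A_{e,i}>0$ and on the right otherwise. In addition, each side has $L$ ports labeled $0$ and $L$ ports labeled $1$. Since $A_{\bar e}=-A_e$, both sides have the same number $N_i$ of ports, and we number each side from $1$ to $N_i$.

For a left port $q$ and a right port $q'$ of $i$, introduce variables $f_{q,q'}$ and $f'_{q,q'}$, with the boundary values $f_{q,0}=f'_{0,q'}=0$ and $f_{q,N_i}=f'_{N_i,q'}=1$ fixed. The \emph{test}
\[
  \ell_{i,q,q'}:=\lab(q)(f_{q,q'}-f_{q,q'-1})-\lab(q')(f'_{q,q'}-f'_{q-1,q'})
\]
depends on at most six variables, and telescoping gives the identity
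\begin{equation}
\label{eq:telescope}
  \sum\nolimits_{q,q'}\ell_{i,q,q'}=\sum\nolimits_eA_{e,i}\pi_e .
\end{equation}
Let $n$ denote the total number of variables, so $k^2\le n\le k^{O(1)}$. A point $z\in\{0,1\}^n$ is \emph{$e$-balanced} if all tests vanish at $z$ and $\pi_{e'}(z)=0$ for all $e'\notin\{e,\bar e\}$. By~\eqref{eq:telescope}, such a point satisfies $\pi_e=\pi_{\bar e}$.

The next lemma uses interpolation in a counting parameter, a technique known from degree lower bounds such as Grigoriev's~\cite{Grigoriev01}.

\begin{lemma}
\label{lem:derivative}
There are linear functionals $\partial_e$ $(e\in E)$ with rational coefficients on the functions on $\{0,1\}^n$ such that:
\begin{itemize}
\item[a)] $\partial_e(\pi_{e'})=[\![e=e']\!]$.
\item[b)] For every subcube $Z$ of codimension at most $2k$, there is a $\lambda(Z)\in\Q^k$ with $\partial_e(\one_Z)=\langle A_e,\lambda(Z)\rangle$ for all $e$ for which $Z$ contains no $e$-balanced point.
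\end{itemize}
\end{lemma}

\begin{proof}
A \emph{configuration} consists of values of the switches and, for each $i$, a perfect matching between its left and right ports. It defines a point of $\{0,1\}^n$: let $f_{q,q'}$ indicate that the partner of $q$ is at most $q'$, and let $f'_{q,q'}$ indicate that the partner of $q'$ is at most $q$. If all matched ports have equal labels, then all tests vanish.

Let $\pi\in\{0,\dots,L\}^E$ satisfy $\delta_i:=\sum_eA_{e,i}\pi_e\ge0$ for all $i$. We draw a random configuration as follows. For each $e$, set a uniformly random set of $\pi_e$ switches to one. The numbers $P_i$ and $Q_i$ of left and right ports of $i$ with label $1$ are affine functions of $\pi$, and $P_i-Q_i=\delta_i$. Then choose each matching uniformly among those in which every right port with label $1$ has a partner with label $1$.

A \emph{pattern} $\tau$ prescribes at most $2k$ disjoint matched pairs and the values of at most $4k$ switches, including all switches that label ports of these pairs. Suppose that it sets $n^1_e$ switches of $e$ to one and $n^0_e$ to zero, and that $n_i^{xy}$ of its pairs at $i$ have left label $x$ and right label $y$. Let $\Phi_\tau(\pi)$ be its probability. If some $n_i^{01}>0$, then $\Phi_\tau=0$. Otherwise, comparing with the total number $(P_i)_{Q_i}(N_i-Q_i)!$ of admissible matchings gives
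\[
  \Phi_\tau(\pi)=\prod_e\frac{(\pi_e)_{n^1_e}(L-\pi_e)_{n^0_e}}{(L)_{n^1_e+n^0_e}}\;\prod_i\frac{(\delta_i)_{n_i^{10}}}{(P_i)_{n_i^{11}+n_i^{10}}(N_i-Q_i)_{n_i^{10}+n_i^{00}}}.
\]
We regard $\Phi_\tau$ as a rational function. Over the common denominator $\prod_i(P_i)_{2k}(N_i-Q_i)_{2k}$, which has no zero in $[0,L]^E$, its numerator has degree at most $4k^2+6k\le5k^2$.

Let $\omega_0\in\Z^E$ be $2$ on the equations~\eqref{eq:one} and $0$ elsewhere, and let $\omega$ be $\omega_0$ or $\omega_0+\unit_e$. The distribution is defined at $\pi=j\omega$ for $j=0,\dots,5k^2$. By interpolation, the derivative of $\Phi_\tau$ at $0$ in direction $\omega$ is a rational linear combination of the values $\Phi_\tau(j\omega)$, with coefficients that do not depend on $\tau$. Taking the difference of the two directions, we obtain a linear combination $\partial_e$ of expectations that maps the indicator of every pattern $\tau$ to $(\partial\Phi_\tau/\partial\pi_e)(0)$. A single switch of $e'$ is one with probability $\pi_{e'}/L$, which proves a).

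For b), reveal the partners that determine the fixed variables of $Z$, and then all relevant switches. This partitions the configurations whose point lies in $Z$ into patterns. Consider such a pattern with $\Phi_\tau\ne0$. If some $n_i^{10}>0$, choose one such $i$ and write $\Phi_\tau=\delta_i\Phi'$. Then the pattern contributes $A_{e,i}\Phi'(0)$ to $\partial_e(\one_Z)$ for every $e$. Let $\lambda(Z)$ be the sum of the vectors $\Phi'(0)\unit_i$ over these patterns.

In each remaining pattern, all pairs have equal labels. If it sets only switches of $e$ and $\bar e$ to one, then it has positive probability for $\pi=4k(\unit_e+\unit_{\bar e})$, and so $Z$ contains an $e$-balanced point. Otherwise, $\Phi_\tau$ has a factor $\pi_{e'}$ with $e'\ne e$, and the pattern contributes zero.
\end{proof}

\subsection{Nonnegative Factorizations}
Let $e$ be one of the equations~\eqref{eq:two} or its negative. For~\eqref{eq:one}, read $j=1$ and $\epsilon=0$. Then $e$ is active if and only if the $(k+2)$-bit numbers
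\[
  \alpha_e(a):=a_i-a_j+p\qquad\text{and}\qquad\beta_e(b):=b_j-b_i+(\epsilon+1)p
\]
are equal. Let $\Delta_e(a,b)$ be the number of bits in which they differ. For $M\in\Q$, define
\[
  f_{a,b}(z):=M\Big(\sum_{\text{tests }\ell}[\![\ell(z)\ne0]\!]+\sum_e\Delta_e(a,b)\pi_e(z)\Big)+\sum_ec_e\pi_e(z).
\]
If $e$ is active at $(a,b)$, then $f_{a,b}$ vanishes at all $e$-balanced points.

Let $m:=n^4$. For $y\in\{0,1\}^{n\times m}$ and $x\in[m]^n$, write $y_x:=(y_{1,x_1},\dots,y_{n,x_n})$. Our matrix $S_M$ has rows $(a,y)$, columns $(b,x)$ and entries $f_{a,b}(y_x)$.

\begin{theorem}
\label{thm:lower}
If, for some $M$, the matrix $S_M$ is a sum of $s$ nonnegative rank-one matrices with entries in $F$, then $[F:\Q]\,s^2\ge2^{k/3}$.
\end{theorem}

\noindent
The proof uses two known lifting techniques. Its first step is the partition into dense parts of G\"o\"os, Pitassi and Watson~\cite{GPW17}, combined with a full-range argument as in Lovett et al.~\cite{LMMPZ22}. The dimension count in its last step follows the method of Pitassi and Robere~\cite{PR18}.

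\begin{proof}
Write $f_{a,b}(y_x)=\sum_{h=1}^su_h(a,y)v_h(b,x)$ with nonnegative factors in $F$. We may assume $s\le2^{k/6}$. Let $d\le k$ be the smallest integer with $n^d\ge4s$.

\emph{Rectangles and subcubes.}
For each $h$ and $b$, we partition $\{x:v_h(b,x)>0\}$ as follows. While more than $m^nn^{-d}$ points remain, choose a maximal set $I\subseteq[n]$ such that at least an $n^{-3|I|}$ fraction of the remaining points agree on $I$, and remove these points as a \emph{part of type $I$}. A part has at most $m^nn^{-4|I|}$ points, so $|I|<d$. By maximality, for every $J\subseteq[n]\setminus I$, at most an $n^{-3|J|}$ fraction of the part takes any given value on $J$. The points that remain at the end are \emph{left over}.

Call $y$ \emph{good} if, for every part and its type $I$, the vectors $y_x$ with $x$ in the part take all possible values outside $I$. Fix a part and such a value, and let $y$ be uniformly random. Let $\mathcal E_x$ be the event that $y_x$ takes this value. Janson's inequality~\cite[Theorem~2.14]{JLR00} bounds the probability that no $\mathcal E_x$ occurs by $\exp(-\mu^2/(2\bar\Delta))$. Here $\mu=\sum_x\Pr[\mathcal E_x]$, and $\bar\Delta$ is the sum of $\Pr[\mathcal E_x\cap\mathcal E_{x'}]$ over all ordered pairs, including $x=x'$, that agree somewhere outside $I$. In our case,
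\[
  \bar\Delta/\mu^2\le\sum_{\emptyset\ne J\subseteq[n]\setminus I}2^{|J|}n^{-3|J|}\le(1+2n^{-3})^n-1\le4n^{-2}.
\]
So the fraction of all $y$ that are not good is at most $sp^km^n2^ne^{-n^2/8}<2^{-n}$. By nonnegativity, we have:
\begin{itemize}
\item[$(*)$] If $y$ is good, $u_h(a,y)>0$, and $x$ lies in a part of type $I$ for $(h,b)$, then $f_{a,b}$ has no zero that agrees with $y_x$ on $I$.
\end{itemize}

For $x\in[m]^n$, let $Y_x$ be the set of all $b$ such that $x$ is not left over for any $(h,b)$. For $b\in Y_x$, let $v_{h,I}(b):=v_h(b,x)$ if $x$ lies in a part of type $I$ for $(h,b)$, and $v_{h,I}(b):=0$ otherwise. Let $V_x\subseteq F^{Y_x}$ be spanned by these functions and the constant $1$. There are at most $2n^{d-1}<8s$ types, so $\dim V_x\le9s^2$.

Say that $x$ \emph{fails for $a$} if there are no $g_1,\dots,g_k\in V_x$ whose values at every $b\in Y_x$ satisfy the equations active at $(a,b)$. We claim that, for each $a$, at most a quarter of all $x$ fail.

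The claim implies the theorem. Indeed, each $b$ lies outside $Y_x$ for a fraction of at most $sn^{-d}\le1/4$ of all $x$. By averaging, some $x$ fails for at most half of all $a$ and has $|Y_x|\ge p^k/2$. For this $x$, we get a solution on half of the rows and columns whose ranks are at most $9s^2$. Lemma~\ref{lem:adic} yields $9s^2[F:\Q]\ge2^{k/2}/(8k)$, which suffices for large $k$.

\emph{Certificates of failure.}
Fix $a$, and let $x$ fail. By linear duality, there are multipliers $\mu(e,b)\in F$, nonzero only if $b\in Y_x$ and $e$ is active at $(a,b)$, with
\[
  \sum\nolimits_{e,b}\mu(e,b)c_e=1\qquad\text{and}\qquad\sum\nolimits_{e,b}\mu(e,b)v(b)A_e=0\quad\text{for all }v\in V_x .
\]
Set $\Lambda_b:=\sum_e\mu(e,b)\partial_e$, and write this functional as $\Lambda_b(f)=\sum_z\Lambda_b[z]f(z)$. Lemma~\ref{lem:derivative}~b) shows that
\begin{equation}
\label{eq:kill}
  \sum\nolimits_bv(b)\Lambda_b(\one_Z)=0
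\end{equation}
whenever $v\in V_x$ and $Z$ is a subcube of codimension at most $2k$ that contains no $e$-balanced point for any $(e,b)$ with $\mu(e,b)v(b)\ne0$. With $v=1$, this applies to the subcubes on which a given test takes a nonzero value. Since $\Delta_e=0$ for active $e$, Lemma~\ref{lem:derivative}~a) gives
\begin{equation}
\label{eq:total}
  \sum\nolimits_b\Lambda_b(f_{a,b})=1 .
\end{equation}

Let $Z_{h,I}$ be the union of all subcubes with fixed coordinates $I$ that contain no zero of $f_{a,b}$ for any $b\in\supp(v_{h,I})$. Define
\[
  \varphi_{x,h}(z):=\sum\nolimits_I\one_{Z_{h,I}}(z)\sum\nolimits_bv_{h,I}(b)\Lambda_b[z].
\]
By~\eqref{eq:kill}, $\varphi_{x,h}$ sums to zero on every subcube of codimension less than $d$. So its Fourier coefficients of order less than $d$ vanish. With $\chi(z):=(-1)^{z_1+\dots+z_n}$, this means that $\chi\varphi_{x,h}$ has degree at most $n-d$.

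\emph{Counting dimensions.}
For every failing $x$, consider the function
\[
  \Psi_x(y):=\chi(y_x)\sum\nolimits_b\Lambda_b[y_x]f_{a,b}(y_x).
\]
It depends only on the $n$ entries $y_x$. By~\eqref{eq:total}, the Fourier coefficient belonging to all these entries is nonzero. Hence the $\Psi_x$ are linearly independent polynomials of degree $n$. A nonzero multilinear polynomial of degree at most $n$ is nonzero on at least a $2^{-n}$ fraction of the cube, so the $\Psi_x$ remain independent on the good $y$.

For good $y$, property $(*)$ shows that $y_x\in Z_{h,I}$ whenever $u_h(a,y)>0$. Therefore
\[
  \Psi_x(y)=\sum\nolimits_hu_h(a,y)\cdot(\chi\varphi_{x,h})(y_x).
\]
The right-hand side is a linear combination of products of the $s$ functions $u_h(a,\cdot)$ with monomials of degree at most $n-d$ that use at most one entry from each row of $y$. Consequently, the number of failing $x$ is at most
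\[
  s\sum_{j\ge d}\binom njm^{n-j}\le2s\,m^nn^{-3d}\le m^n/4 .\qedhere
\]
\end{proof}

\section{Separation \& Results}
\label{sec:results}

\noindent
It remains to check that Theorem~\ref{thm:upper} applies to the matrices $S_M$. This is where the real solution $G_i=\theta^{w_i-w_1}$ enters.

\begin{proposition}
\label{prop:decomposition}
There is a $\theta$-decomposition of order $k^{O(1)}$ whose matrix with penalty $16M$ equals $16S_M$ for every $M$.
\end{proposition}

\begin{proof}
By~\eqref{eq:telescope},
\begin{equation}
\label{eq:identity}
  \sum_ec_e\pi_e=\sum_{i,q,q'}G_i\,\ell_{i,q,q'}+\sum_e\big(c_e-\langle A_e,G\rangle\big)\pi_e .
\end{equation}
With the indices $i,j$ of $e$ and with $\alpha=\alpha_e(a)$, $\beta=\beta_e(b)$, we have
\[
  c_e-\langle A_e,G\rangle=\pm\theta^{a_j-a_1-p}\,\theta^{b_i-b_1}(\theta^\alpha-\theta^\beta),
\]
where the sign depends only on $e$. Let $\alpha[l]$ be the bit of $\alpha$ in position $l$, and let $\alpha^{<l}$ and $\beta^{>l}$ keep only the bits below and above position $l$, respectively. Changing one bit at a time gives
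\[
  \theta^\alpha-\theta^\beta=\sum\nolimits_l(\alpha[l]-\beta[l])\,(\theta^{2^l}-1)\,\theta^{\alpha^{<l}}\theta^{\beta^{>l}}.
\]

We define $u$ for the row $(a,y)$ and $v$ for the column $(b,x)$ by two kinds of coordinates. For each test $\ell$ of $i$ and each choice $\omega$ of an element of $[m]$ for each of its variables, the entries are
\[
  4\theta^{a_i-a_1}\ell(y_\omega)\qquad\text{and}\qquad4\theta^{b_i-b_1}[\![x\text{ agrees with }\omega]\!].
\]
For each switch $t$ of $e$, each $\omega\in[m]$, each position $l$ and each $o\in\{0,1\}$, the entries are
\begin{gather*}
  \pm4(2o-1)\,\theta^{a_j-a_1-p+\alpha^{<l}}(\theta^{2^l}-1)\,y_{t,\omega}\,[\![\alpha[l]=o]\!]\\
  \text{and}\qquad4\theta^{b_i-b_1+\beta^{>l}}[\![x_t=\omega]\!]\,[\![\beta[l]\ne o]\!].
\end{gather*}
These are $k^{O(1)}$ coordinates. The entries lie in $\Z[\theta]$ because $4=\theta^{2p}$, their heights are bounded by a constant, and $v\ne0$. The size of $\supp(u)\cap\supp(v)$ is the coefficient of $M$ in $f_{a,b}(y_x)$. By~\eqref{eq:identity}, $\langle u,v\rangle=16\sum_ec_e\pi_e(y_x)$. This equals $\langle\xi,\tau\rangle$ for the vectors with entries $\xi_{t,\omega}=16c_ey_{t,\omega}$ and $\tau_{t,\omega}=[\![x_t=\omega]\!]$, padded with zeros.
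\end{proof}

\begin{theorem}
\label{thm:main}
For every sufficiently large $k$, there is a $0/1$-polytope $P_k$ in a space of dimension $k^{O(1)}$ with
\[
  \xc(P_k)\le2^{O(\log^2k)}\qquad\text{and}\qquad\xc_F(P_k)\ge\frac{2^{k/6}}{\sqrt{[F:\Q]}}-1
\]
for every real number field $F$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:decomposition} and Theorem~\ref{thm:upper}, there is a $0/1$-polytope $P_k$ with the stated dimension and extension complexity that realizes some $S_M$. Consider a formulation of $P_k$ over $F$ with $s$ inequalities. We argue as in Yannakakis' theorem~\cite{Yannakakis91}. Every rational point of $P_k$ has a lift with coordinates in $F$. By Farkas' lemma over $F$, the slack of every valid rational inequality is a nonnegative $F$-linear combination of the $s$ slacks of the formulation and the constant $1$. So $S_M$ is a sum of at most $s+1$ nonnegative rank-one matrices over $F$, and Theorem~\ref{thm:lower} applies.
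\end{proof}

\begin{corollary}
\label{cor:cf}
There are $0/1$-polytopes $P'_n\subseteq\R^n$ with
\[
  \xc(P'_n)\le3n\qquad\text{and}\qquad\xc_\Q(P'_n)\ge2^{2^{\Omega(\sqrt{\log n})}}.
\]
In particular, $\mathbf{CF}^{\mathrm{enc}}\ne\mathbf{CF}$.
\end{corollary}

\begin{proof}
Choose a constant $c$ such that $2^{c\log^2k}$ bounds both $\xc(P_k)$ and the number of coordinates of $P_k$. For large $n$, let $k$ be maximal with $2^{c\log^2k}\le n$, and let $P'_n\subseteq\R^n$ be the product of $P_k$ with a unit cube. Then $\xc(P'_n)\le3n$. Since $P_k$ is a coordinate projection of $P'_n$ and $k=2^{\Omega(\sqrt{\log n})}$, the lower bound follows from Theorem~\ref{thm:main}. For small $n$, take the unit cube. The vertices of all $P'_n$ form a language in $\mathbf{CF}$. It is not in $\mathbf{CF}^{\mathrm{enc}}$, because the lower bound grows faster than every polynomial.
\end{proof}

\section{Outlook}

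\noindent
We have seen that the field of coefficients can decide whether a $0/1$-polytope has a compact formulation. By Rothvo\ss{}' rounding theorem, the polytopes $P'_n$ do have rational approximations of polynomial encoding length with exponentially small error. The irrational numbers are needed only to make the error zero.

Measured in its own dimension, the extension complexity of $P_k$ is only shown to be quasi-polynomial. The sole superpolynomial loss occurs in Lemma~\ref{lem:circuit}. A polynomial bound there would give $0/1$-polytopes with $\xc_\Q(P)\ge2^{\xc(P)^{\Omega(1)}}$. Up to the power in the exponent, this would be best possible, because $P$ has at most $2^{\xc(P)}$ vertices.

Our polytopes are built for the purpose and have very large dimension. We do not know whether a natural combinatorial polytope behaves in this way, nor the smallest dimension of a $0/1$-polytope with $\xc_\Q(P)>\xc(P)$. By~\cite{OVW14}, it is at least $5$. Finally, a weaker form of Rothvo\ss{}' conjecture is not decided here: does every $0/1$-polytope have a rational formulation whose encoding length is polynomial in $n$ and $\xc_\Q(P)$?

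\appendix

\section{Proof of Lemma~\ref{lem:circuit}}
\label{app:circuit}

\noindent
We may assume that all gates are NAND gates with two inputs. Number the nodes $1,\dots,T$ in topological order, starting with the $r$ input nodes. Let $\ell:=\lceil\log_2T\rceil$, and let $\F$ be a finite field with $4\ell T\le|\F|\le8\ell T$. Identify the nodes with distinct points of $\{0,1\}^\ell\subseteq\F^\ell$. Let $\chi_s$ be the multilinear polynomial that is one at node $s$ and zero on the rest of $\{0,1\}^\ell$. For an input $z$, let $z_j$ be the value of node $j$, and set
\[
  \Phi^z_s:=\sum\nolimits_{j\le s}z_j\chi_j\qquad(s=0,\dots,T).
\]
Fix distinct $\tau_0,\tau_1,\tau_2\in\F$. For $s\in[T]$ and $u\in\F^\ell$, choose a curve $\gamma_{s,u}\colon\F\to\F^\ell$ of degree at most two with $\gamma_{s,u}(\tau_0)=u$. If $s$ is a gate, we also require that it maps $\tau_1$ and $\tau_2$ to the predecessors of $s$.

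The variables of our formulation are probability distributions. For $s=0,\dots,T$ and $u\in\F^\ell$, there is a distribution $\mu_{s,u}$ on $\F$, where $\mu_{0,u}$ is concentrated at $0$. For $s\in[T]$ and $u\in\F^\ell$, there is also a joint distribution of a bit $o$ and a univariate polynomial $\Psi$ over $\F$ of degree at most $2\ell$. We impose the following linear constraints:
\begin{itemize}
\item For every $\tau\in\F$, the value $\Psi(\tau)$ has the distribution $\mu_{s-1,\gamma_{s,u}(\tau)}$.
\item If $s$ is an input node, then $\Pr[o=1]=d_s$. If $s$ is a gate, then $o=1-\Psi(\tau_1)\Psi(\tau_2)$ with probability one.
\item The value $\Psi(\tau_0)+o\,\chi_s(u)$ has the distribution $\mu_{s,u}$.
\end{itemize}
Finally, $\delta_i:=\mu_{T,u}(1)$, where $u$ is the $i$th output node. Let $R$ be the projection onto $(d,\delta)$. The formulation has size $T|\F|^{O(\ell)}=2^{O(\log^2T)}$. The point masses given by the polynomials $\Phi^z_s$ show that $(z,f(z))\in R$.

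Now fix any feasible point and any $z\in\{0,1\}^r$, and let
\[
  \varepsilon_s:=\max_u\big(1-\mu_{s,u}(\Phi^z_s(u))\big),
\]
so that $\varepsilon_0=0$. If $\Psi\ne\Phi^z_{s-1}\circ\gamma_{s,u}$, then these polynomials differ on a fraction of at least $1-2\ell/|\F|\ge1-1/(2T)$ of $\F$. Averaging the first constraint over $\tau$ shows that this happens with probability at most $\varepsilon_{s-1}/(1-1/(2T))$. If it does not happen, then $\Psi(\tau_0)+o\,\chi_s(u)=\Phi^z_s(u)$, unless $s$ is an input node and $o\ne z_s$. Therefore
\[
  \varepsilon_s\le\frac{\varepsilon_{s-1}}{1-1/(2T)}+\begin{cases}|d_s-z_s|&\text{if }s\le r,\\0&\text{otherwise.}\end{cases}
\]
Since $(1-1/(2T))^T\ge1/2$, we conclude that $\|\delta-f(z)\|_\infty\le\varepsilon_T\le2\|d-z\|_1$. \qed

\end{document}
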